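\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathds{1}}
\DeclareMathOperator{\KL}{KL}

\title{From Cumulative to Individual Risk:\\ A Square-Root Threshold for Nonparametric Bayesian Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian predictors have simple and often optimal guarantees on their total log loss over the first $n$ observations. Gr\"unwald and Kot{\l}owski (COLT 2011) posed the problem of turning such guarantees into bounds on the risk at one given sample size. A cumulative risk of order $n^\gamma$ suggests an individual Kullback--Leibler risk of order $n^{\gamma-1}$. In this paper, we determine the true worst-case exponent over all well-specified i.i.d.\ models and all priors, for every $0<\gamma<1$. There are three regimes. For $\gamma<1/2$, the individual risk is $O(n^{2\gamma-1})$, and this rate is attained. For $\gamma=1/2$, it need not tend to zero. For $\gamma>1/2$, it can grow polynomially with the amount of data, and the worst possible growth is $n^{2-1/\gamma}$ up to a logarithmic factor. If the guarantee is instead a bound $R_n$ on the individual-sequence regret, the sharp answer is of order $R_n^2/n$ in all three regimes. The upper bounds assume no smoothness, no bound on density ratios, and no prior mass on the true distribution. The lower bounds adapt the mechanism by which Min, Chen and Karbasi showed that more data can hurt adversarial training.
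\end{abstract}

\section{Introduction}

Prediction under log loss underlies density estimation, probabilistic classification and data compression. The standard method is to place a prior on a model and predict with the posterior mixture. Its total loss is easy to analyze, because the product of the successive predictions is the marginal likelihood. As a result, the cumulative risk of Bayesian prediction is well understood for parametric models \citep{clarke1990}, for nonparametric models \citep{haussler1997,yang1999}, and even for arbitrary sets of processes \citep{ryabko2019}. However, someone who trains on $n$ examples and then deploys the predictor pays only the last term of that sum. This term is called the \emph{individual risk}.

If the learning curve were decreasing, its last term would be at most the average of all the terms. But the learning curve of a Bayesian predictor under a fixed distribution need not decrease. The usual remedy is to change the predictor, by averaging the predictions made at all smaller sample sizes \citep{barron1987,yang1999,catoni2004}. This says nothing about the posterior predictive itself. \citet{grunwald2011} therefore posed as an open problem the use of results on cumulative risk and regret to prove corresponding bounds on individual risk.

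Our starting point comes from a different area. \citet{min2020} proved that the test loss of an adversarially trained classifier can increase with the size of the training set. In their Manhattan model, the loss is a function of the number of locations that the sample has not yet visited, and it rises as these locations are used up. We show that the same mechanism operates in a correctly specified Bayesian model with no adversary. It also suggests how to prove a matching upper bound: one should count the observations that act like a first visit, by ruling out most of what the posterior believed.

\subsection{Our Contributions}

We consider i.i.d.\ data from a member of an arbitrary model, and an arbitrary prior on that model. All risks are worst-case over the model. We prove a general inequality that bounds the individual risk in terms of the cumulative risks alone. When the cumulative risk is $O(n^\gamma)$, this inequality and two constructions give the following picture.

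\begin{itemize}
\item In the \textbf{subcritical regime} $\gamma<1/2$, more data eventually helps. The individual risk is $O(n^{2\gamma-1})$ and can be of exactly this order. This is a factor $n^\gamma$ above the guarantee for the averaged predictor.
\item In the \textbf{critical regime} $\gamma=1/2$, learning can stall. The individual risk is $O(\log n)$, and it can stay above a positive constant at all large $n$.
\item In the \textbf{supercritical regime} $\gamma>1/2$, more data can hurt without limit. The individual risk is $O(n^{2-1/\gamma})$, and this divergent rate is attained up to a factor smaller than $\log n$.
\end{itemize}

We also treat the stronger hypothesis that the regret on every sequence of length $n$ is at most $F(n)$. The individual risk is then $O(F(n)^2/n)$. This is sharp up to a universal constant for every regular $F$ between logarithmic and linear growth, even for priors whose regret is minimax optimal up to a constant. In particular, regret $o(\sqrt n)$ guarantees that the individual risk vanishes, and regret $O(\sqrt n)$ does not. Since $2-1/\gamma>2\gamma-1$ for $1/2<\gamma<1$, bounds on regret and on cumulative risk give the same exponent up to the threshold and different exponents above it.

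\section{Related Work}

We review the work closest to ours on individual risk, posterior contraction, and non-monotone learning curves.

\citet{barron1987,barron1999a} studied the Kullback--Leibler (KL) risk of Bayesian predictors through its Ces\`aro averages, and drew attention to the gap between these averages and the individual terms. For smooth parametric families, asymptotic expansions of the individual risk are available \citep{hartigan1998}. They rely on the local structure of the family. \citet{mourtada2022} addressed the problem of Gr\"unwald and Kot{\l}owski for several parametric models, including misspecified ones, by introducing a different estimator. \citet{ryabko2019} showed that some Bayesian predictor is always optimal in cumulative risk up to an additive logarithm. For the posterior predictive in an arbitrary model, we know of no published bound on individual risk in terms of cumulative risk, other than the trivial one that a term is at most the sum.

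Posterior contraction theory controls the Hellinger distance at a fixed sample size \citep{ghosal2000,zhang2006,ghosal2017}. The first step of our upper bound belongs to this theory. It combines the testing argument of \citet{ghosal2000} with the relation between cumulative risk and metric entropy in \citep{haussler1997,yang1999}. The standard passage from Hellinger distance to KL divergence needs a bound or a moment condition on density ratios \citep{wong1995}, and a cumulative risk bound provides neither. We replace it by a second-moment bound on the number of pivotal observations. Relating an increment to a count of pivotal coordinates is familiar from percolation \citep{russo1981}. Our second lower bound uses the limited independence of random polynomials \citep{joffe1974}. Priors containing many spiky densities that can fit the sample appear in the inconsistency example of \citet{barron1999b}.

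\citet{viering2019} asked which learners have monotone learning curves. \citet{bousquet2022} showed that any classification rule can be modified to have one, and \citet{sellke2025} proved monotonicity for maximum likelihood in Gaussian and Gamma models. \citet{grunwald2017} exhibited Bayesian predictors that get worse with more data under misspecification. Our models are all well specified, and we quantify how large the deterioration can be.

\section{Preliminaries}

Logarithms are natural, $\log^+=\max\{\log,0\}$, and $[m]=\{1,\dots,m\}$. We write $a\lesssim b$ if $a\le Kb$ for a universal constant $K$. A \emph{model} is a family $\{P_\theta:\theta\in\Theta\}$ of distributions on a space $\cX$, with jointly measurable densities $p_\theta(x)$ with respect to a $\sigma$-finite measure $\mu$. A \emph{prior} is a probability measure $\pi$ on $\Theta$. The marginal distribution $Q_m$ of $m$ observations and the posterior predictive $\hat P_n$ have densities
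\[
q_m(x_1,\dots,x_m)=\int\prod_{i=1}^m p_\theta(x_i)\,d\pi(\theta)\,,\qquad
\hat p_n(x)=\frac{q_{n+1}(X_1,\dots,X_n,x)}{q_n(X_1,\dots,X_n)}\,,
\]
where $q_0=1$. The \emph{individual risk} is
\[
L_n(\theta)=\E_{X_1,\dots,X_n\stackrel{\textnormal{i.i.d.}}{\sim}P_\theta}\big[\KL(P_\theta\,\|\,\hat P_n)\big]\,,\qquad L_n=\sup_{\theta\in\Theta}L_n(\theta)\,.
\]
We set $L_n(\theta)=\infty$ if $q_n$ vanishes on the sample with positive probability. The \emph{cumulative risk} and the \emph{regret} are
\[
C_m=\sup_{\theta\in\Theta}\KL(P_\theta^m\,\|\,Q_m)=\sup_{\theta\in\Theta}\sum_{i=0}^{m-1}L_i(\theta)\,,\qquad
R_m=\sup_{\theta\in\Theta}\ \sup_{x_1,\dots,x_m}\log\frac{\prod_{i=1}^m p_\theta(x_i)}{q_m(x_1,\dots,x_m)}\,.
\]
The second expression for $C_m$ is the chain rule, and the last supremum is over sequences with positive numerator. The sequence $C_m$ is nondecreasing and $0\le C_m\le R_m$. By convexity, the averaged predictor $\frac1{n+1}\sum_{i=0}^n\hat P_i$ has risk at most $C_{n+1}/(n+1)$. Supervised learning with conditional densities $p_\theta(y\mid x)$ is included, by taking $\mu$ to be the product of the input distribution and a base measure on labels.

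The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2\,d\mu\in[0,2]$. For any event $B$, the data processing inequality gives
\begin{equation}\label{eq:dp}
\KL(P\,\|\,Q)\ge P(B)\log\frac1{Q(B)}-\log2
\qquad\text{and}\qquad
\KL(P\,\|\,Q)\ge P(B)\log\frac{P(B)}{e\,Q(B)}\,.
\end{equation}

\section{Theoretical Results}

In Section~\ref{sec:upper} we state the upper bounds and the three regimes. In Sections~\ref{sec:vacancy} and~\ref{sec:trigger} we construct the two models that show how far these bounds are sharp.

\subsection{Arbitrary Models and Priors}\label{sec:upper}

Our main result converts either kind of cumulative guarantee into a guarantee at every sample size.

\begin{theorem}[Proof in Appendix~\ref{app:upper}]\label{thm:upper}
There is a universal constant $K$ such that the following hold for every model, every prior and every $n\ge1$.
\begin{enumerate}[label=(\alph*)]
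\item $\displaystyle L_n\le K\sum_{m=n+1}^\infty\frac{(1+C_m)\min\{1+C_m,\ n+1\}}{m^2}$.
\item $\displaystyle L_n\le K\,\frac{(1+R_{n+1})^2}{n+1}$.
\item $\E\,H^2(P_\theta,\hat P_n)\le K(1+C_n)/n$ for every $\theta$, where the data are drawn from $P_\theta$. If $p_\theta\le e^\beta p_{\theta'}$ for all $\theta,\theta'$, then also $L_n\le K(1+\beta)(1+C_n)/n$.
\end{enumerate}
\end{theorem}

Part (a) is the difficult one. It implies that the individual risk vanishes whenever the average risks $C_m/m$ are square-summable. Part (b) needs a guarantee only at the single horizon $n+1$. Part (c), which follows from standard techniques, shows that the rate suggested by averaging is correct in Hellinger distance, and also in KL divergence when density ratios are bounded. The larger rates in (a) and (b) thus come from events to which the posterior predictive gives far too little probability.

For polynomial growth, the usual case in nonparametric models, we obtain the exact exponents.

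\begin{cor}[Proof in Appendix~\ref{app:upper}]\label{cor:regimes}
Fix $0<\gamma<1$ and consider all pairs of a model and a prior with $C_m=O(m^\gamma)$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\gamma<1/2$, every pair has $L_n=O(n^{2\gamma-1})$, and some pair has $L_n=\Omega(n^{2\gamma-1})$.
\item If $\gamma=1/2$, every pair has $L_n=O(\log n)$, and some pair has $L_n=\Omega(1)$.
\item If $\gamma>1/2$, every pair has $L_n=O(n^{2-1/\gamma})$, and some pair has $L_n=\Omega\big(n^{2-1/\gamma}(\log n)^{1-1/\gamma}\big)$.
\end{enumerate}
Among pairs with $R_m=O(m^\gamma)$, both conclusions of \textup{(a)} hold for every $0<\gamma<1$.
\end{cor}

Each lower bound holds for one fixed model and prior at all sufficiently large $n$. In part (c), the worst-case risk of the posterior predictive therefore tends to infinity, while the average of the same predictions has worst-case risk $O(n^{\gamma-1})$.

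\subsection{Vacancy Model}\label{sec:vacancy}

We now describe the Bayesian counterpart of the Manhattan model of \citet{min2020}. Consider about $e^s$ cells, and let each observation visit each cell independently with probability about $s/n$. For each cell, the model contains an \emph{expert}, which agrees with the true distribution except that it declares this cell impossible. An expert survives as long as its cell is vacant. While many cells are vacant, the surviving experts share the posterior and their mistakes are diluted. After $n$ observations, there is a constant probability that exactly one cell is vacant. Its expert then holds all but an $e^{-\Omega(s)}$ fraction of the posterior. The next observation visits that cell with probability about $s/n$ and costs $\Omega(s)$, which gives a risk of order $s^2/n$.

The construction below runs this mechanism at all scales at once, while keeping the regret small at every horizon. Call $F:\{1,2,\dots\}\to[1,\infty)$ \emph{regular} if $F(1)=1$, $F$ is nondecreasing, $F(n)/n$ is nonincreasing with limit $0$, and $F(n)/\log n\to\infty$. For example, $F(n)=n^\gamma$ is regular for $0<\gamma<1$. Choose $n_0\ge10$ such that $F(n)\ge100\log n$ for all $n\ge n_0$, and set
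\[
s_n=F(n)\,,\qquad \delta_n=s_n/n\,,\qquad \eps_n=1-e^{-\delta_n}\,,\qquad M_n=\lceil e^{s_n}\rceil\,.
\]
An observation consists of bits $W_n$ and $U_{n,j}$, for $n\ge n_0$ and $j\in[M_n]$. Under the base probability measure $\mu$, all bits are independent, and $W_n$ and $U_{n,j}$ equal $1$ with probability $\eps_n$. The observation visits cell $(n,j)$ if $U_{n,j}=1$.

Call a set $T\subseteq\{n_0,n_0+1,\dots\}$ \emph{sparse} if any two consecutive elements $n<n'$ of $T$ satisfy $s_{n'}\ge8s_n$ and $\delta_{n'}\le1/(2n)$. Infinite sparse sets exist because $s_n\to\infty$ and $\delta_n\to0$. Fix one and call it $T_\infty$. The members of the vacancy model are
\begin{align*}
P_T&=\mu(\,\cdot\mid W_n=0\text{ for all }n\in T) &&\text{for $T$ finite and sparse, or $T=T_\infty$}\,,\\
P_{T,j}&=P_T(\,\cdot\mid U_{\max T,j}=0) &&\text{for $T$ finite, sparse and nonempty, and $j\in[M_{\max T}]$}\,.
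\end{align*}
We call $P_{T,j}$ an expert of level $\max T$. For finite $T$, the prior is proportional to the weights
\begin{equation}\label{eq:weights}
w(P_T)=\prod_{n\in T}n^{-2}e^{-s_n}\,,\qquad w(P_{T,j})=w(P_T)\,\frac{e^{s_{\max T}}}{M_{\max T}}\,,
\end{equation}
and $P_{T_\infty}$ has weight zero.

\begin{theorem}[Proof in Appendix~\ref{app:vacancy}]\label{thm:vacancy}
For every regular $F$, the vacancy model with the prior \eqref{eq:weights} has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item $R_m\le7F(m)$ for all $m\ge1$.
\item For all large $m$, every sequential predictor has cumulative risk at least $F(m)/8$ on this model.
\item $L_n\ge F(n)^2/(32n)$ for all $n\ge n_0$.
\item The risk under the single distribution $P_{T_\infty}$ is at least $F(n)^2/(32n)$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) show that Theorem~\ref{thm:upper}(b) is sharp at every regular growth rate. By part (b), the prior is minimax optimal up to a constant for both regret and cumulative risk, so neither criterion would detect the problem. Part (d) shows that the effect persists when the data distribution is not allowed to depend on $n$.

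\subsection{Trigger Model}\label{sec:trigger}

A bound on cumulative risk, unlike a bound on regret, allows rare samples with a very large loss. Our second model uses this freedom. The first visit to one rare symbol moves the posterior onto a \emph{decoy} that has interpolated the data, and the next observation refutes the decoy.

Let $I\subseteq\{30,31,\dots\}$. The sample space is $[0,1)\cup\{\bot\}\cup\{z_n:n\in I\}$, with Lebesgue measure on $[0,1)$ and counting measure on the other symbols. Let $V$ be the uniform distribution on $[0,1)$ and let $\Delta_x$ be the point mass at $x$. For each $n\in I$, put $b_n=8n\log n$, and choose a number $\eta_n\in[n^{-4},1/b_n]$ and a prime $r_n\in[n^2,2n^2]$. Divide $[0,1)$ into $r_n^2$ equal intervals, labeled by the points of $\bF_{r_n}^2$. For a polynomial $g$ over $\bF_{r_n}$ of degree at most $n-2$, let $V_{n,g}$ be uniform on the $r_n$ intervals whose labels lie on the graph of $g$. The trigger model consists of $V$, $\Delta_\bot$, and the distributions
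\[
P_n=(1-\eta_n)V+\eta_n\Delta_{z_n}\,,\qquad
D_{n,g}=(1-2\eta_n)\Delta_\bot+\eta_n\Delta_{z_n}+\eta_nV_{n,g}\,.
\]
The prior gives mass $n^{-2}e^{-b_n}$ to $P_n$ and mass $n^{-2}r_n^{-(n-1)}$ to each decoy $D_{n,g}$. The remaining mass is divided equally between $V$ and $\Delta_\bot$.

\begin{theorem}[Proof in Appendix~\ref{app:trigger}]\label{thm:trigger}
The trigger model has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item Let $1/2<\gamma<1$, $I=\{30,31,\dots\}$ and $\eta_n=b_n^{-1/\gamma}$. Then $C_m\le6m^\gamma$ for all $m\ge1$, and
\[
L_n\ge\tfrac1{256}\,n^{2-1/\gamma}(\log n)^{1-1/\gamma}\qquad\text{for all }n\ge30\,.
\]
\item Let $I=\{n\}$ and $\eta_n=1/(nb_n)$. Then $C_m\le2+4m/n$ for all $m\ge1$, and $L_n\ge1/32$.
\end{enumerate}
\end{theorem}

Part (a) gives the supercritical exponent. Part (b) explains why Theorem~\ref{thm:upper}(a) involves sample sizes far beyond $n$. Even if the cumulative risk is bounded by a constant up to any fixed multiple of $n$, the individual risk at $n$ need not be small.

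\section{Conclusion}

For well-specified i.i.d.\ models, the cumulative guarantees of a Bayesian predictor do control its individual risk, and they force it to vanish when their exponent is below $1/2$. We have found the worst-case exponent of the individual risk for every $0<\gamma<1$. For regret bounds, and for cumulative risk bounds with $\gamma<1/2$, the rates are sharp up to constants. For cumulative risk bounds with $\gamma\ge1/2$, a gap of at most a factor $\log n$ remains. In particular, we do not know whether $C_n=o(\sqrt n)$ alone implies $L_n\to0$. Our results do not cover misspecified models or dependent data.

\begin{thebibliography}{99}\small

\bibitem[Barron(1987)]{barron1987}
A.~R. Barron. Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}. Springer, 1987.

\bibitem[Barron(1999)]{barron1999a}
A.~R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In \emph{Bayesian Statistics 6}. Oxford University Press, 1999.

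\bibitem[Barron et~al.(1999)]{barron1999b}
A.~R. Barron, M.~J. Schervish, and L.~Wasserman. The consistency of posterior distributions in nonparametric problems. \emph{Annals of Statistics}, 27(2), 1999.

\bibitem[Birg\'e(1984)]{birge1984}
L.~Birg\'e. Sur un th\'eor\`eme de minimax et son application aux tests. \emph{Probability and Mathematical Statistics}, 3, 1984.

\bibitem[Bousquet et~al.(2022)]{bousquet2022}
O.~Bousquet, A.~Daniely, H.~Kaplan, Y.~Mansour, S.~Moran, and U.~Stemmer. Monotone learning. In \emph{COLT}, 2022.

\bibitem[Catoni(2004)]{catoni2004}
O.~Catoni. \emph{Statistical Learning Theory and Stochastic Optimization}. Springer, 2004.

\bibitem[Clarke and Barron(1990)]{clarke1990}
B.~S. Clarke and A.~R. Barron. Information-theoretic asymptotics of Bayes methods. \emph{IEEE Transactions on Information Theory}, 36(3), 1990.

\bibitem[Ghosal et~al.(2000)]{ghosal2000}
S.~Ghosal, J.~K. Ghosh, and A.~W. van~der Vaart. Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28(2), 2000.

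\bibitem[Ghosal and van~der Vaart(2017)]{ghosal2017}
S.~Ghosal and A.~W. van~der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.

\bibitem[Gr\"unwald and Kot{\l}owski(2011)]{grunwald2011}
P.~D. Gr\"unwald and W.~Kot{\l}owski. Bounds on individual risk for log-loss predictors. In \emph{COLT}, PMLR 19:813--816, 2011.

\bibitem[Gr\"unwald and van Ommen(2017)]{grunwald2017}
P.~D. Gr\"unwald and T.~van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. \emph{Bayesian Analysis}, 12(4), 2017.

\bibitem[Hartigan(1998)]{hartigan1998}
J.~A. Hartigan. The maximum likelihood prior. \emph{Annals of Statistics}, 26(6), 1998.

\bibitem[Haussler and Opper(1997)]{haussler1997}
D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Annals of Statistics}, 25(6), 1997.

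\bibitem[Joffe(1974)]{joffe1974}
A.~Joffe. On a set of almost deterministic $k$-independent random variables. \emph{Annals of Probability}, 2(1), 1974.

\bibitem[Le~Cam(1986)]{lecam1986}
L.~Le~Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.

\bibitem[Min et~al.(2020)]{min2020}
Y.~Min, L.~Chen, and A.~Karbasi. The curious case of adversarially robust models: More data can help, double descend, or hurt generalization. arXiv:2002.11080, 2020.

\bibitem[Mourtada and Ga\"iffas(2022)]{mourtada2022}
J.~Mourtada and S.~Ga\"iffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Russo(1981)]{russo1981}
L.~Russo. On the critical percolation probabilities. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 56, 1981.

\bibitem[Ryabko(2019)]{ryabko2019}
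D.~Ryabko. On asymptotic and finite-time optimality of Bayesian predictors. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem[Sellke and Yin(2025)]{sellke2025}
M.~Sellke and S.~Yin. On learning-curve monotonicity for maximum likelihood estimators. arXiv:2512.10220, 2025.

\bibitem[Viering et~al.(2019)]{viering2019}
T.~Viering, A.~Mey, and M.~Loog. Open problem: Monotonicity of learning. In \emph{COLT}, 2019.

\bibitem[Wong and Shen(1995)]{wong1995}
W.~H. Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23(2), 1995.

\bibitem[Yang and Barron(1999)]{yang1999}
Y.~Yang and A.~R. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27(5), 1999.

\bibitem[Zhang(2006)]{zhang2006}
T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5), 2006.

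\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:regimes}}\label{app:upper}

The proof has three steps. We first derive posterior contraction from the cumulative risk. We then bound the number of pivotal observations, which controls the difference between KL and Hellinger risk. Finally, we use larger sample sizes to bound the tail of the log-likelihood ratio. We use the following classical result on tests.

\begin{prop}[\citet{lecam1986,birge1984}; see also Appendix~D of \citep{ghosal2017}]\label{prop:test}
Let $P,P'\ll\mu$ be probability measures, let $d=H(P,P')$, and let $m\ge1$. There is a measurable $\varphi:\cX^m\to[0,1]$ such that $\E_{P^m}\varphi\le e^{-md^2/8}$, and $\E_{Q^m}(1-\varphi)\le e^{-md^2/8}$ for every probability measure $Q\ll\mu$ with $H(Q,P')<d/2$.
\end{prop}

Fix a member $P=P_{\theta^*}$ of the model, with density $p$. Unless stated otherwise, observations are i.i.d.\ from $P$. Write $f_\theta=p_\theta/p$ on $\{p>0\}$ and $H_\theta=H(P,P_\theta)$. For a finite sample $S$, let $\rho_S$ be the posterior, and define
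\[
Z(S)=\int\prod_{x\in S}f_\theta(x)\,d\pi(\theta)\,,\qquad
A(S)=\log^+\frac1{Z(S)}\,,\qquad
h(S)=\int H_\theta^2\,d\rho_S(\theta)\,.
\]
These quantities do not depend on the order of the sample. We write $S+x$ for $S$ with $x$ appended, and $\rho_m,Z_m,A_m,h_m$ for the values at $S=(X_1,\dots,X_m)$. If $C_m<\infty$, then almost surely $0<Z(S)<\infty$ for every subsample $S$ of size at most $m$.

Since $\E f_\theta(X)\le1$, the sequence $Z_m$ is a supermartingale with $Z_0=1$. Markov's inequality gives $\bP(\log Z_m>t)\le e^{-t}$. Together with $\E\log(1/Z_m)=\KL(P^m\|Q_m)\le C_m$, this yields
\begin{equation}\label{eq:basic}
\E(\log^+Z_m)^2\le2\,,\qquad \E A_m\le C_m+1\,.
\end{equation}

Our first lemma shows that a model with small cumulative risk has a small Hellinger cover.

\begin{lemma}\label{lem:cover}
Let $m\ge1$, $C_m<\infty$ and $s=2C_m+4$. There is a set of at most $e^s$ members of the model, called centers, such that every member is within Hellinger distance $\sqrt{2s/m}$ of a center.
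\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $J=\lfloor e^s/2\rfloor\ge e^s/4$. Suppose that members $P_1,\dots,P_J$ satisfy $H^2(P_i,P_j)>2s/m$ for all $i\ne j$. The Hellinger affinity of $P_i^m$ and $P_j^m$ is $(1-H^2(P_i,P_j)/2)^m\le e^{-s}$. This affinity bounds the $P_j^m$-probability that $P_i$ has likelihood at least that of $P_j$.

Let $B_j$ be the event that $j$ is the smallest index of maximum likelihood. Then $P_j^m(B_j)\ge1-Je^{-s}\ge1/2$. The events $B_j$ are disjoint, so $Q_m(B_j)\le1/J$ for some $j$. By \eqref{eq:dp},
\[
C_m\ge\tfrac12\log J-\log2\ge\tfrac s2-2\log2>C_m\,,
\]
a contradiction. Hence every such separated set has fewer than $J$ elements, and a maximal one is the required set of centers.
\end{proof}

\begin{lemma}\label{lem:contract}
Let $m$ and $s$ be as in Lemma~\ref{lem:cover}, and let $\Theta_t=\{\theta:mH_\theta^2>t\}$. For all $t\ge0$,
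\[
\E\,\rho_m(\Theta_t)\le\ind[t<36s]+\bP(36A_m>t)+2e^{-t/36}\,.
\]
In particular, $\E h_m\lesssim(1+C_m)/m$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
We may assume $t\ge36s$, so that $r=\sqrt{2s/m}<\frac13\sqrt{t/m}$. Consider the centers that are within distance $r$ of some member of $\Theta_t$. Each is at a distance $d>\frac23\sqrt{t/m}>2r$ from $P$, and so $md^2/8\ge t/18$. Let $\varphi$ be the maximum of the tests given by Proposition~\ref{prop:test} for these centers. Then
\[
\E\varphi\le e^{s-t/18}\le e^{-t/36}\,,\qquad \E_{P_\theta^m}(1-\varphi)\le e^{-t/18}\quad\text{for all }\theta\in\Theta_t\,.
\]
On the event $\{36A_m\le t\}$ we have $1/Z_m\le e^{t/36}$. By Fubini's theorem,
\[
\E\big[\rho_m(\Theta_t)\ind[36A_m\le t]\big]
\le\E\varphi+e^{t/36}\int_{\Theta_t}\E\Big[(1-\varphi)\prod_{i=1}^mf_\theta(X_i)\Big]d\pi(\theta)
\le2e^{-t/36}\,.
\]
This proves the first claim. Integrating over $t$ gives $m\E h_m\le36s+36\E A_m+72$, and the second claim follows from \eqref{eq:basic}.
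\end{proof}

From now on, fix $n$, put $N=n+1$, and assume $C_N<\infty$. Define
\[
\Phi(a)=a\min\{a,N\}\quad(a\ge0)\,,\qquad G=\big(\Phi(1+C_N)+\E\,\Phi(A_N)\big)^{1/2}\,.
\]
By \eqref{eq:basic}, we have $1\le G<\infty$.

\begin{lemma}\label{lem:fourth}
For $0\le m\le N$, we have $\displaystyle \E h_m^2\le\E\int H_\theta^4\,d\rho_m\lesssim\frac{G^2}{(m+1)^2}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fourth}]
The first inequality is Jensen's. The case $m=0$ of the second follows from $H_\theta^4\le4$, so let $m\ge1$.

Let $\psi(a)=a^2$ for $a\le N$ and $\psi(a)=2Na-N^2$ for $a>N$. This function is convex and nondecreasing on $[0,\infty)$, and $\Phi\le\psi\le2\Phi$. Thus $z\mapsto\psi(\log^+(1/z))$ is convex and nonincreasing. Since $Z_m$ is a supermartingale, the conditional Jensen inequality gives $\E\psi(A_m)\le\E\psi(A_N)$. Hence $\E\Phi(A_m)\le2\E\Phi(A_N)$.

Since $mH_\theta^2\le2m$, Lemma~\ref{lem:contract} gives
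\[
m^2\,\E\int H_\theta^4\,d\rho_m=\int_0^{2m}2t\,\E\rho_m(\Theta_t)\,dt
\le\min\{36s,2m\}^2+\E\min\{36A_m,2m\}^2+4\cdot36^2\,.
\]
The right-hand side is $\lesssim G^2$, because $s\le4(1+C_N)$ and $\min\{a,N\}^2\le\Phi(a)$.
\end{proof}

We next identify the observations that play the role of a visit to the last vacant cell. For a sample $S$ and a point $x$ with $p(x)>0$, let
\[
u_S(x)=\frac{Z(S+x)}{Z(S)}=\int f_\theta(x)\,d\rho_S\,,\qquad
\sigma_S(x)=\Big(\int\big(\sqrt{f_\theta(x)}-1\big)^2d\rho_S\Big)^{1/2}.
\]
Thus $u_S$ is the ratio of the predictive density to the true density. We call $x$ \emph{pivotal} for $S$ if $u_S(x)\le1/4$, and \emph{sensitive} for $S$ if $\sigma_S(x)>1/10$. The triangle inequality in $L^2(\rho_S)$ gives $|\sqrt{u_S(x)}-1|\le\sigma_S(x)$. For a fresh observation $x$, Fubini's theorem gives $\E[\sigma_S(x)^2\mid S]\le h(S)$. By Markov's inequality,
\begin{equation}\label{eq:hazard}
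\bP(x\text{ is pivotal for }S\mid S)\le4h(S)\,,\qquad
\bP(x\text{ is sensitive for }S\mid S)\le100h(S)\,.
\end{equation}
Let $k_m$ be the number of indices $i\in[m]$ such that $X_i$ is pivotal for the other $m-1$ observations. The following lemma is the main step.

\begin{lemma}\label{lem:pivotal}
For $1\le m\le N$, we have $\E k_m^2\lesssim G^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pivotal}]
Write $\kappa_m=(\E k_m^2)^{1/2}$, so that $\kappa_1\le1\le G$. Let $m\ge2$, $S=(X_1,\dots,X_{m-2})$, $x=X_{m-1}$ and $y=X_m$. By exchangeability, \eqref{eq:hazard} and Lemma~\ref{lem:fourth}, we have $\E k_m\le4m\E h_{m-1}\lesssim G$. Exchangeability also gives
\[
\E\,k_m(k_m-1)=m(m-1)\,\bP(x\text{ is pivotal for }S+y,\text{ and }y\text{ is pivotal for }S+x)\,.
\]

We claim that on this last event, at least one of $x$ and $y$ is sensitive for $S$. Suppose that neither is. Regard $a=\sqrt{f_\theta(x)}$ and $b=\sqrt{f_\theta(y)}$ as elements of $L^2(\rho_S)$. Both are within distance $1/10$ of the constant $1$. Hence $\|a\|\le1.1$, and
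\[
\langle a,b\rangle=1+\langle a-1,1\rangle+\langle1,b-1\rangle+\langle a-1,b-1\rangle\ge0.79\,.
\]
It follows that
\[
u_{S+x}(y)=\frac{\int a^2b^2\,d\rho_S}{\int a^2\,d\rho_S}\ge\frac{\langle a,b\rangle^2}{\|a\|^2}\ge\frac{0.79^2}{1.1^2}>\frac14\,.
\]
So $y$ is not pivotal for $S+x$, which proves the claim. By the symmetry between $x$ and $y$, and then by \eqref{eq:hazard},
\begin{equation}\label{eq:pairs}
\begin{split}
\E\,k_m(k_m-1)&\le2m(m-1)\,\bP(x\text{ is sensitive for }S,\text{ and }y\text{ is pivotal for }S+x)\\
&\le8m(m-1)\,\E\big[\ind[x\text{ is sensitive for }S]\,h(S+x)\big]\,.
\end{split}
\end{equation}

We split the last expectation according to whether $x$ is pivotal for $S$. By exchangeability, the Cauchy--Schwarz inequality and Lemma~\ref{lem:fourth}, the pivotal part is at most
\[
\E\big[\ind[x\text{ is pivotal for }S]\,h(S+x)\big]=\frac{\E[k_{m-1}h_{m-1}]}{m-1}\lesssim\frac{G\,\kappa_{m-1}}{m(m-1)}\,.
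\]
If $x$ is not pivotal, Bayes' rule gives $h(S+x)\le4\int H_\theta^2f_\theta(x)\,d\rho_S$. Let $B$ be the set of points that are sensitive for $S$. From $p_\theta\le2p+2(\sqrt{p_\theta}-\sqrt p)^2$ and \eqref{eq:hazard}, we get $P_\theta(B)\le200h(S)+2H_\theta^2$. Integrating over $x\in B$ shows that the non-pivotal part is at most
\[
4\,\E\int H_\theta^2\,P_\theta(B)\,d\rho_S\le800\,\E h_{m-2}^2+8\,\E\int H_\theta^4\,d\rho_{m-2}\lesssim\frac{G^2}{(m-1)^2}\,.
\]

We insert both bounds in \eqref{eq:pairs} and add $\E k_m\lesssim G\le G^2$. This gives, for a universal $K_1\ge1$,
\[
\kappa_m^2\le K_1G^2+K_1G\,\kappa_{m-1}\,.
\]
If $\kappa_{m-1}\le2K_1G$, the right-hand side is at most $3K_1^2G^2$. By induction, $\kappa_m\le2K_1G$ for all $m\le N$.
\end{proof}

\begin{lemma}\label{lem:risk}
We have $L_n(\theta^*)\lesssim G^2/N$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Let $S=(X_1,\dots,X_n)$ and $u=u_S(X_N)=Z_N/Z_n$, so that $L_n(\theta^*)=\E\log(1/u)$. We apply the inequality $\log(1/v)\le(1-v)+(1-v)^2$, valid for $v\ge1/2$, to $v=\sqrt u$. Its right-hand side is positive for $0\le v\le1/2$. Hence, for all $u>0$,
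\[
\log\frac1u\le2(1-\sqrt u)+2(1-\sqrt u)^2+\ind[u\le\tfrac14]\log\frac1u\,.
\]
Given $S$, the first term has mean $H^2(P,\hat P_n)$, which is at most $h_n$ by convexity of $H^2$. The second term has conditional mean at most $2h_n$. Therefore
\begin{equation}\label{eq:split}
L_n(\theta^*)\le3\,\E h_n+\E\Big[\ind[u\le\tfrac14]\log\frac1u\Big]\,.
\end{equation}

By Lemma~\ref{lem:fourth}, $\E h_n\lesssim G/N$. For the other term we use $\log(1/u)\le\log^+Z_n+A_N$. By \eqref{eq:hazard}, the Cauchy--Schwarz inequality, \eqref{eq:basic} and Lemma~\ref{lem:fourth},
\[
\E\big[\ind[u\le\tfrac14]\log^+Z_n\big]\le4\,\E[h_n\log^+Z_n]\lesssim G/N\,.
\]
Since $A_N$ is a symmetric function of the $N$ observations,
\[
\E\big[\ind[u\le\tfrac14]\,A_N\big]=\E[k_NA_N]/N\,.
\]
If $k_N\ge A_N$, then $k_NA_N\le k_N^2$. Otherwise $k_N\le\min\{A_N,N\}$, and so $k_NA_N\le\Phi(A_N)$. Lemma~\ref{lem:pivotal} now gives $\E[k_NA_N]\le\E k_N^2+\E\Phi(A_N)\lesssim G^2$. Since $G\ge1$, the result follows.
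\end{proof}

It remains to bound $\E\Phi(A_N)$. The cumulative risk at $N$ bounds only the mean of $A_N$. The next lemma shows that the cumulative risks at larger sample sizes bound its tail.

\begin{lemma}\label{lem:tail}
Let $\ell\ge1$ be an integer with $C_{\ell N}<\infty$, and let $t_\ell=2C_{\ell N}+2\log(\ell+1)$. Then $\bP(A_N>t_\ell)\le1/\ell$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Divide $\ell N$ observations into blocks $S_1,\dots,S_\ell$ of size $N$, and let $S_0$ be the empty sample. Integrating out the observations outside $S_i$ gives $\E[Z_{\ell N}/Z(S_i)]\le1$ for $0\le i\le\ell$. Moreover,
\[
\max_{1\le i\le\ell}A(S_i)=\max_{0\le i\le\ell}\log\frac1{Z(S_i)}\le\log\frac1{Z_{\ell N}}+\log\sum_{i=0}^\ell\frac{Z_{\ell N}}{Z(S_i)}\,.
\]
By Jensen's inequality, this nonnegative maximum has mean at most $C_{\ell N}+\log(\ell+1)=t_\ell/2$. So it exceeds $t_\ell$ with probability at most $1/2$. If $\bP(A_N>t_\ell)>1/\ell$, the independence of the blocks would make that probability at least $1-1/e>1/2$.
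\end{proof}

We can now combine these lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In each part we may assume that the right-hand side is finite. All bounds below are uniform in $\theta^*$.

For part (a), the sequence $t_{2^j}$ increases to infinity. We split according to the first $j$ with $A_N\le t_{2^j}$ and apply Lemma~\ref{lem:tail}, which gives
\[
\E\Phi(A_N)\le\Phi(t_1)+\sum_{j\ge1}2^{-(j-1)}\Phi(t_{2^j})\,.
\]
The function $\Phi$ is nondecreasing, with $\Phi(2a)\le4\Phi(a)$ and $\Phi(a)\le a^2$. Hence $\Phi(t_{2^j})\lesssim\Phi(1+C_{2^jN})+(j+1)^2$. Since $\sum_j2^{-j}(j+1)^2<\infty$ and $\Phi(1+C_N)\ge1$, we obtain
\[
\frac{G^2}N\lesssim\sum_{j\ge0}\frac{\Phi(1+C_{2^jN})}{2^jN}\le2\sum_{m\ge N}\frac{\Phi(1+C_m)}{m^2}\,.
\]
The last step uses the monotonicity of $C_m$ and the bound $\sum_{m=a}^{2a-1}m^{-2}\ge1/(2a)$. Lemma~\ref{lem:risk} completes the proof of (a).

For part (b), we have $A_N\le R_N$ and $C_N\le R_N$. Thus $G^2\le2(1+R_N)^2$, and Lemma~\ref{lem:risk} applies again.

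For part (c), the first claim follows from $H^2(P,\hat P_n)\le h_n$ and Lemma~\ref{lem:contract}. Under the ratio condition we have $u\ge e^{-\beta}$. Then \eqref{eq:split} and \eqref{eq:hazard} give $L_n(\theta^*)\le(3+4\beta)\E h_n$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
If $C_m=O(m^\gamma)$ with $\gamma<1/2$, the sum in Theorem~\ref{thm:upper}(a) is $O(\sum_{m>n}m^{2\gamma-2})=O(n^{2\gamma-1})$. If $\gamma\ge1/2$, we split the sum at $n^{1/\gamma}$ and get
\[
L_n=O\Big(\sum_{n<m\le n^{1/\gamma}}m^{2\gamma-2}+n\sum_{m>n^{1/\gamma}}m^{\gamma-2}\Big)\,.
\]
This is $O(\log n)$ for $\gamma=1/2$ and $O(n^{2-1/\gamma})$ for $\gamma>1/2$. If $R_m=O(m^\gamma)$, Theorem~\ref{thm:upper}(b) gives $L_n=O(n^{2\gamma-1})$. The lower bound in (c) is Theorem~\ref{thm:trigger}(a). The other lower bounds follow from Theorem~\ref{thm:vacancy} with $F(n)=n^\gamma$, since $C_m\le R_m$.
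\end{proof}

\section{Proof of Theorem~\ref{thm:vacancy}}\label{app:vacancy}

We begin with some estimates on the construction. Note that $1/n\le\delta_n\le1$. Along a sparse set $T$, each step multiplies $s_n$ by at least $8$ and $\delta_n$ by at most $1/2$. Hence, for every $n\in T$,
\begin{equation}\label{eq:sparse}
\sum_{k\in T,\,k<n}s_k\le\frac{s_n}7\,,\qquad \sum_{k\in T,\,k>n}\delta_k\le\frac1n\le\delta_n\,.
\end{equation}
In particular, all the conditioning events have positive probability. The densities with respect to $\mu$ are
\[
p_T=\exp\Big(\sum_{k\in T}\delta_k\Big)\ind[W_k=0\text{ for all }k\in T]\,,\qquad
p_{T,j}=p_T\,e^{\delta_{\max T}}\ind[U_{\max T,j}=0]\,.
\]
For finite $T$, let $v(T)=\prod_{k\in T}k^{-2}$. Then $\sum_Tv(T)\le\prod_{k\ge10}(1+k^{-2})\le3/2$. Both $w(P_T)$ and $\sum_jw(P_{T,j})$ are at most $v(T)$, and $w(P_\emptyset)=1$. So the total weight lies in $[1,3]$. Finally, $2\log k\le s_k/50$ for $k\ge n_0$, and $M_k\le2e^{s_k}$. These give
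\begin{equation}\label{eq:wlower}
\log\frac1{w(P_T)}\le1.02\sum_{k\in T}s_k\,,\qquad w(P_{T,j})\ge\tfrac12w(P_T)\,.
\end{equation}

\paragraph{Part (a).}
Fix $m$ and a member $P_\theta$ of the form $P_T$ or $P_{T,j}$. Let $T'=T\cap[m]$. By \eqref{eq:sparse} and \eqref{eq:wlower}, we have $\log(1/w(P_{T'}))\le2F(m)$.

If $T=T'$, the regret against $P_\theta$ is at most $\log(1/\pi(\{\theta\}))\le\log6+2F(m)$. Otherwise, let $k>m$ be the smallest element of $T\setminus T'$. By \eqref{eq:sparse}, $p_\theta\le e^{3\delta_k}p_{T'}$ everywhere. The regret against $P_\theta$ is then at most
\[
\log3+2F(m)+3m\delta_k\le\log3+5F(m)\,,
\]
since $\delta_k\le F(m)/m$. Both bounds are at most $7F(m)$.

\paragraph{Part (b).}
Let $m\ge2n_0$ and $n=\lfloor m/2\rfloor$. Since $n\ge m/3$ and $F$ is regular, $s_n\ge F(m)/3$. Let $B_j$ be the event that $(n,j)$ is the only cell of level $n$ that is vacant after $2n$ observations. Under $P_{\{n\},j}$, this event has probability at least $1-M_ne^{-2s_n}\ge1/2$.

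A sequential predictor defines a joint distribution on $m$ observations. The events $B_j$ are disjoint, so this distribution gives probability at most $1/M_n$ to one of them. By \eqref{eq:dp}, its cumulative risk is at least $s_n/2-\log2$, which is at least $F(m)/8$ for large $m$.

\paragraph{Parts (c) and (d).}
We prove that for every member $P=P_T$ and every $n\in T$, the risk under $P$ at sample size $n$ is at least $s_n^2/(32n)$. Taking $T=\{n\}$ then gives (c), and taking $T=T_\infty$ gives (d). We abbreviate $s_n,\eps_n,M_n$ to $s,\eps,M$.

After $n$ observations from $P$, the $M$ cells of level $n$ are vacant independently, each with probability $t=e^{-s}\le1/2$. Since $Mt\ge1$ and $M-1\le1/t$, the probability that exactly one is vacant is
\begin{equation}\label{eq:one}
Mt(1-t)^{M-1}\ge(1-t)^{1/t}\ge\tfrac14\,.
\end{equation}

Define the \emph{score} of a member $P_\theta$ to be $w(P_\theta)\prod_{i=1}^np_\theta(X_i)/p_T(X_i)$. The posterior is proportional to the score. Let $Y$ be the total score of all members other than the experts of level $n$. We bound the contribution to $\E Y$ of the members indexed by a finite sparse set $\tilde T$.
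\begin{itemize}
\item If $n\notin\tilde T$, each such member gives probability $e^{-\delta_n}$ to $\{W_n=0\}$, an event containing the support of $P$. Its likelihood ratio on $n$ observations therefore has mean at most $e^{-s}$. The contribution is at most $2v(\tilde T)e^{-s}$.
\item If $n\in\tilde T$, then $w(P_{\tilde T})\le v(\tilde T)e^{-s}$. The experts $P_{\tilde T,j}$ are counted in $Y$ only if $\max\tilde T>n$, and then their total weight is also at most $v(\tilde T)e^{-s}$. Likelihood ratios have mean at most $1$, so the contribution is again at most $2v(\tilde T)e^{-s}$.
\end{itemize}
Thus $\E Y\le3e^{-s}$. By Markov's inequality and \eqref{eq:one}, with probability at least $1/8$ we have both that $Y\le24e^{-s}$ and that exactly one cell $(n,j)$ of level $n$ is vacant. We work on this event.

Let $T_n=T\cap[n]$. By \eqref{eq:weights}, \eqref{eq:sparse} and \eqref{eq:wlower}, the expert $P_{T_n,j}$ has weight
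\[
\frac{w(P_{T_n\setminus\{n\}})}{n^2M}\ge\frac{\exp(-1.02s/7-s/50)}{2e^s}\ge\frac{e^{-s/5}}{2e^s}\,.
\]
Its likelihood ratio is $\exp\big(s-n\sum_{k\in T,k>n}\delta_k\big)\ge e^{s-1}$. So its score is at least $e^{-s/5}/(2e)$.

Every expert of level $n$ with a positive score excludes the vacant cell, and so gives probability zero to $B=\{U_{n,j}=1\}$. Consequently,
\[
\hat P_n(B)\le\frac{24e^{-s}}{e^{-s/5}/(2e)}\le131\,e^{-4s/5}\,.
\]
On the other hand, $P(B)=\eps\ge s/(2n)\ge1/n$. Since $s\ge100\log n\ge230$, the second inequality in \eqref{eq:dp} gives
\[
\KL(P\,\|\,\hat P_n)\ge\eps\Big(\frac{4s}5-\log n-\log(131e)\Big)\ge\frac{\eps s}2\ge\frac{s^2}{4n}\,.
\]
This holds with probability at least $1/8$, and the divergence is always nonnegative. The risk is therefore at least $s^2/(32n)$. \qed

\section{Proof of Theorem~\ref{thm:trigger}}\label{app:trigger}

For $n\ge30$ we have $b_n\le n^2$, so both choices of $\eta_n$ in the theorem lie in $[n^{-4},1/b_n]$. There are $r_n^{n-1}$ polynomials of degree at most $n-2$. Hence the members $P_n$ and $D_{n,g}$ have total prior mass at most $\sum_{n\ge30}2n^{-2}<1/2$, and each of $V$ and $\Delta_\bot$ has mass at least $1/4$. In particular, the cumulative risk under $V$ or $\Delta_\bot$ is at most $\log4$. Fix $n\in I$ and abbreviate $b_n,\eta_n,r_n$ to $b,\eta,r$.

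We first bound the cumulative risk under a member $P_\theta$ equal to $P_n$ or to some $D_{n,g}$. Call an observation \emph{ordinary} if it lies in $[0,1)$ in the first case, and if it equals $\bot$ in the second. If all $m$ observations are ordinary, their likelihood under $P_\theta$ is at most their likelihood under $V$ or $\Delta_\bot$, respectively. The log-likelihood ratio of $P_\theta^m$ to $Q_m$ is then at most $\log4$. On any sample, this ratio is at most
\[
\log\frac1{\pi(\{\theta\})}\le2\log n+\max\{b,\ n\log r\}\le2b\,.
\]
Each observation fails to be ordinary with probability at most $2\eta$. Therefore
\begin{equation}\label{eq:trigcum}
\KL(P_\theta^m\,\|\,Q_m)\le\log4+2b\min\{1,2m\eta\}\,.
\end{equation}

We next bound the individual risk under $P_n$ at sample size $n$. Consider the event that exactly one observation equals $z_n$, and that the labels in $\bF_r^2$ of the other $n-1$ observations have distinct first coordinates. Since $n\eta\le1/2$ and $r\ge n^2$, its probability is at least
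\[
n\eta(1-\eta)^{n-1}\Big(1-\frac{n^2}{2r}\Big)\ge\frac{n\eta}4\,.
\]
On this event, exactly one polynomial $g$ of degree at most $n-2$ passes through the $n-1$ labels. Because $z_n$ has been observed, only $P_n$ and $D_{n,g}$ have positive likelihood. The likelihood of $P_n$ is at most $\eta$, and that of $D_{n,g}$ equals $\eta(\eta r)^{n-1}$. The posterior mass of $P_n$ is thus at most
\[
\frac{e^{-b}\,\eta}{r^{-(n-1)}\,\eta\,(\eta r)^{n-1}}=e^{-b}\eta^{-(n-1)}\le e^{-b+4n\log n}=e^{-b/2}\,.
\]
Let $B$ be the set of points of $[0,1)$ whose label is not on the graph of $g$. We have $D_{n,g}(B)=0$, so $\hat P_n(B)\le e^{-b/2}$, whereas $P_n(B)=(1-\eta)(1-1/r)\ge1/2$. By \eqref{eq:dp}, $\KL(P_n\|\hat P_n)\ge b/4-\log2\ge b/8$. Taking expectations gives
\begin{equation}\label{eq:trigind}
L_n\ge\frac{n\eta b}{32}\,.
\end{equation}

For part (a), let $\eta=b^{-1/\gamma}$. Since $\min\{1,x\}\le x^\gamma$, inequality \eqref{eq:trigcum} gives $C_m\le\log4+2(2m)^\gamma\le6m^\gamma$. Inequality \eqref{eq:trigind} gives $L_n\ge n(8n\log n)^{1-1/\gamma}/32$, and the claim follows from $8^{1-1/\gamma}\ge1/8$.

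For part (b), let $\eta=1/(nb)$. Then \eqref{eq:trigcum} gives $C_m\le2+4m/n$, and \eqref{eq:trigind} gives $L_n\ge1/32$. \qed

\end{document}
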